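\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{approach}{Approach}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\ins}[1]{\textsf{#1}}
\newcommand{\fin}{\hfill$\lozenge$}

\title{$K$-Step Opacity as Language Equivalence:\\ Faster Verification and Exact Bounds on $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is $K$-step opaque if its secrets remain deniable for $K$ further observations.
Wintenberg, Blischke, Lafortune and Ozay distinguish four versions of this property: joint or separate, with type 1 or type 2 secrets.
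For an automaton with $n$ states and $\ell$ observable events, we decide each version, for all $K$ at once, in $O((\ell+\log^* n)2^n)$ word operations after reading the input.
The best earlier bound independent of $K$ was $O((n+m)2^n)$, where $m$ can be as large as $\ell n^2$, and such bounds covered only two of the versions.
We then show that joint infinite step opacity coincides with joint $(2^r-1)$-step opacity, where $r$ is the number of nonsecret states.
For nondeterministic systems with unrestricted event sets, this value is optimal.
Finally, we prove that for deterministic systems and any fixed $K$, the base $2$ can be lowered if and only if it can be lowered in the deterministic simulation of space-bounded nondeterministic Turing machines.
\end{abstract}

\section{Introduction}

An intruder who watches a discrete event system may use what it sees now to work out where the system was earlier.
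The notion of $K$-step opacity requires that such reasoning reveal no secret from the last $K$ observations.
It has a weak form, due to Saboori and Hadjicostis \cite{SH07,SH11}, and a strong form, studied by Falcone and Marchand \cite{FM15}.
Wintenberg, Blischke, Lafortune and Ozay \cite{WBLO} placed both among four notions, with weak opacity as the separate type 2 notion and strong opacity as the joint type 1 notion.
For a system with $n$ states, their reverse comparison method builds a verifier with $O(n(K+1)2^n)$ states for type 1 secrets and $O(n(K+1)3^n)$ states for type 2 secrets.

Later work removed the dependence on $K$ for the two classical notions.
Balun and Masopust \cite{BM23} verify weak opacity with $O(n2^n)$ states in time $O((n+m)2^n)$.
Here $m$ counts the transitions of the projected system, and $\ell\le m\le\ell n^2$ when there are $\ell$ observable events.
They also reduce strong opacity of deterministic systems to the weak case.
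Han, Zhang and Li \cite{HZL22} treat a variant of strong opacity for nondeterministic systems, again with $O(n2^n)$ states.
Both methods test a language containment by forming a product of the system with a power set automaton.
We know of no corresponding improvement for the other two notions.

Our first contribution is a method that needs no product.
The reverse of the containment being tested always holds, so opacity is a language \emph{equivalence}, and the merging technique of Hopcroft and Karp \cite{HK71} becomes available.
For each of the four notions, we find the least $K$ at which opacity fails using one automaton with at most $2^{n+1}$ states.
This takes $O((\ell+\log^* n)2^n)$ word operations after the input is read (Theorem~\ref{thm:main}).
For comparison, the ordinary observer alone can have $\Theta(\ell2^n)$ transitions.

Our second contribution concerns the value of $K$ from which $K$-step and infinite step opacity agree.
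For strong opacity, in slightly different formulations, the known values are $n(2^n-1)$ \cite{MYL21} and $\hat n2^r-1$ \cite{HZL22}.
Here $r$ is the number of nonsecret states and $\hat n$ is the number of states reachable from a secret state.
We show that $2^r-1$ suffices for both joint notions.
We also extend the value $2^n-2$ of Yin and Lafortune \cite{YL17} from weak opacity to both separate notions.
Both values are optimal over nondeterministic systems with unrestricted event sets (Theorem~\ref{thm:inf}).

Our third contribution explains what it would take to lower the base $2$.
Balun, Masopust and Osi\v{c}ka \cite{BMO23} encoded satisfiability with $N$ variables in a system with $2N+2$ states, and left open whether their bound holds over a fixed alphabet.
Their lower bounds assume the exponential time hypothesis or its strong form, which recent preprints report to be false \cite{OAI26,MP26}.
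We use neither hypothesis.
We encode any nondeterministic computation on $N+O(\log L)$ bits of memory, with an input of length $L$, in a deterministic system with $N+O(\log L)$ states.
With two observable events, $N+O(\sqrt L)$ states suffice.
A converse simulation shows that, for fixed $K$, verifying deterministic systems has exactly the same best base as simulating such computations (Theorem~\ref{thm:space}).

Section~\ref{sec:equiv} recasts the four notions as equivalences.
Section~\ref{sec:verify} gives the verification method, and Section~\ref{sec:complexity} bounds its cost.
Section~\ref{sec:inf} treats infinite step opacity, Section~\ref{sec:space} treats the base of the exponential, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Preliminaries \& notation}

A \emph{system} is a nondeterministic automaton $\A=(X,\Sigma,\delta,X_0)$ with $X_0\neq\emptyset$, together with a nonempty set of observable events $\Sigma_o\subseteq\Sigma$ and a set of secret states $X_S\subseteq X$.
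It is \emph{deterministic} if $|X_0|=1$ and $|\delta(x,\sigma)|\le1$ for all $x$ and $\sigma$.
We write
\[
X_{NS}=X\setminus X_S,\qquad n=|X|,\qquad r=|X_{NS}|,\qquad \ell=|\Sigma_o|,
\]
and $|\A|$ for the length of the description of the system.
Transition functions are extended to sets and strings as usual, and $\log^*$ is the iterated logarithm.

Time is measured on a random access machine with words of $\Theta(n+\log|\A|)$ bits.
A subset of $X$ then fits in a word and can index a table.
The analysis in \cite{BM23} likewise charges unit cost for a transition of the observer.

\section{$K$-step opacity as language equivalence}\label{sec:equiv}

We first recall the four notions of \cite{WBLO}.
We then express each of them as a comparison between states of a single deterministic automaton that does not depend on $K$.

\subsection{Joint \& separate opacity}

A \emph{run} is a finite path of $\A$ that starts in $X_0$.
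Its \emph{observation} is the string of its observable events.
Deleting the observable transitions from a run with observation $w$ leaves $|w|+1$ unobservable paths, each containing at least one state.
These are the \emph{epochs} of the run, numbered $0,\dots,|w|$.
An epoch is \emph{nonsecret of type 1} if all of its states are nonsecret, and \emph{nonsecret of type 2} if at least one of them is.
From now on a type $j\in\{1,2\}$ is fixed.

\begin{definition}[\cite{WBLO}]\label{def:opacity}
Let $K\in\mathbb N\cup\{\infty\}$.
The system is \emph{separately $K$-step opaque} if, for every observation $w$ of a run and every $k\le\min(K,|w|)$, some run with observation $w$ has a nonsecret epoch number $|w|-k$.
It is \emph{jointly $K$-step opaque} if, for every such $w$, one run serves for all $k\le\min(K,|w|)$.
The case $K=\infty$ is called \emph{infinite step opacity}.
\end{definition}

Each notion becomes stronger as $K$ grows, and it holds for $K=\infty$ exactly when it holds for all finite $K$.
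All values of $K$ are therefore described by one number.

\begin{definition}
The \emph{critical delay} $\kappa$ of a system, for a given notion, is the least $K\in\mathbb N$ for which the system is not $K$-step opaque.
If there is no such $K$, then $\kappa=\infty$.
\end{definition}

\subsection{Propagating nonsecret estimates}

For $Y\subseteq X$, let $U(Y)$ be the set of last states of unobservable paths that start in $Y$, including paths of length zero.
Let $U_j(Y)$ be defined in the same way using only paths that are nonsecret of type $j$.
Then
\begin{equation}\label{eq:U}
U_1(Y)\subseteq X_{NS},\qquad U_2(Y)=U\bigl(U(Y)\cap X_{NS}\bigr).
\end{equation}
For $\sigma\in\Sigma_o$ define the union-preserving maps
\[
T_\sigma(Y)=U(\delta(Y,\sigma)),\qquad \hT_\sigma(Y)=U_j(\delta(Y,\sigma)).
\]
For a string $v$, the maps $T_v$ and $\hT_v$ apply these one event at a time, from left to right.
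Finally, define the \emph{estimates} $E(w)$ and the \emph{nonsecret estimates} $\hE(w)$ by
\begin{equation}\label{eq:E}
E(\epsilon)=U(X_0),\quad \hE(\epsilon)=U_j(X_0),\quad
E(w\sigma)=T_\sigma(E(w)),\quad \hE(w\sigma)=\hT_\sigma(E(w)).
\end{equation}

\begin{proposition}\label{prop:equiv}
The system is separately $K$-step opaque if and only if
\[
T_v(E(w))=\emptyset\iff T_v(\hE(w))=\emptyset
\]
for all $w,v\in\Sigma_o^*$ with $|v|\le K$.
It is jointly $K$-step opaque if and only if the same holds with $\hT_v(\hE(w))$ in place of $T_v(\hE(w))$.
\end{proposition}

\begin{proof}
The map $T_\sigma$ appends the event $\sigma$ and an arbitrary epoch to a run, while $\hT_\sigma$ appends $\sigma$ and a nonsecret epoch.
By induction on the number of epochs, the three sets in the statement consist of the last states of the following runs with observation $wv$:
\begin{itemize}
\item for $T_v(E(w))=E(wv)$, all of them;
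\item for $T_v(\hE(w))$, those whose epoch $|w|$ is nonsecret;
\item for $\hT_v(\hE(w))$, those whose epochs $|w|,\dots,|wv|$ are all nonsecret.
\end{itemize}
In particular, the implication from left to right always holds.
In the separate case, the other implication is Definition~\ref{def:opacity} for the observation $wv$ and $k=|v|$.
In the joint case, it follows from joint opacity.
Conversely, it gives joint opacity when each observation is split as $wv$ with $|v|=\min(K,|wv|)$.
\end{proof}

\subsection{The comparison automaton}

By \eqref{eq:U}, the family $\mathcal F=\{U_j(Y)\mid Y\subseteq X\}$ has at most $2^r$ members for either type of secret.
It contains $\emptyset$ and every $\hE(w)$, and it is closed under every $\hT_\sigma$.

\begin{definition}
The \emph{comparison automaton} $\D$ is the following complete deterministic automaton over $\Sigma_o$, whose states we call \emph{nodes}.
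For separate opacity, its nodes are the subsets of $X$, with transitions $T_\sigma$.
For joint opacity, we add a disjoint copy of $\mathcal F$, with transitions $\hT_\sigma$.
A node is \emph{dead} if it is an empty set, and \emph{live} otherwise.
The \emph{seeds} are the pairs of nodes $(E(w),\hE(w))$ for $w\in\Sigma_o^*$.
In the joint case, the second component is taken in the copy of $\mathcal F$.
\end{definition}

Write $pv$ for the node reached from $p$ by the string $v$.
Let $d(p,q)$ be the least length of a string $v$ for which exactly one of $pv$ and $qv$ is dead, or $\infty$ if there is no such string.

\begin{observation}
Proposition~\ref{prop:equiv} says that
\begin{equation}\label{eq:kappa}
\kappa=\min\{d(p,q)\mid (p,q)\text{ is a seed}\}.
\end{equation}
Moreover, a string that distinguishes the ends of a sequence of nodes $p_0,\dots,p_t$ distinguishes two consecutive members of it.
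Hence
\begin{equation}\label{eq:chain}
\min_{i<t}d(p_i,p_{i+1})\le d(p_0,p_t).
\end{equation}
\fin
\end{observation}

\section{Verification of $K$-step opacity}\label{sec:verify}

Inequality \eqref{eq:chain} lets us discard any pair of nodes that is already linked by a chain of pairs under examination.
This is the idea of Hopcroft and Karp \cite{HK71}; see \cite{BP13} for its use on power set automata.
We apply it to all seeds together and in breadth-first order, so that it returns the minimum in \eqref{eq:kappa}.

\begin{approach}[Merging estimates]\label{app:merge}
Maintain a partition of the nodes of $\D$, initially into singletons, and proceed in rounds.
Round $0$ examines the seeds.
Round $k+1$ examines the pairs $(p\sigma,q\sigma)$, where $\sigma\in\Sigma_o$ and $(p,q)$ was retained in round $k$.
A pair $(p,q)$ is examined as follows.
\begin{enumerate}
\item If exactly one of $p$ and $q$ is dead, stop and return the number of the current round.
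\item Otherwise, if $p$ and $q$ lie in different classes, merge these classes and retain the pair.
\item Otherwise, discard the pair.
\end{enumerate}
If a round ends without retaining a pair, return $\infty$.
\fin
\end{approach}

\begin{proposition}\label{prop:correct}
Approach~\ref{app:merge} returns $\kappa$.
If $\kappa$ is finite, then every round $k<\kappa$ merges two classes of live nodes.
\end{proposition}

\begin{proof}
Only finitely many merges are possible, so the procedure terminates.
No class ever contains both a live and a dead node.
A pair of round $k$ has the form $(pv,qv)$, where $(p,q)$ is a seed and $|v|=k$.
By \eqref{eq:kappa},
\begin{equation}\label{eq:round}
\text{every pair of round $k$ has } d\ge\kappa-k.
\end{equation}
So step 1 does not stop the procedure in any round $k<\kappa$.
This settles the case $\kappa=\infty$.

Let $\kappa$ be finite.
We show by induction that each round $k\le\kappa$ is reached and that one of its pairs has $d=\kappa-k$.
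For $k=0$ this is \eqref{eq:kappa}.
Suppose that $k<\kappa$ and that $(p,q)$ is such a pair.
When round $k$ ends, $p$ and $q$ are in the same class, so they are linked by a chain of pairs retained in rounds $0,\dots,k$.
By \eqref{eq:chain}, some pair $(p',q')$ of this chain has $d(p',q')\le\kappa-k$.
By \eqref{eq:round}, that pair was retained in round $k$ itself, and $d(p',q')=\kappa-k$.
This value is positive and finite, so $p'$ and $q'$ are both live, which proves the second claim.
If $\sigma$ is the first event of a shortest string distinguishing them, then $(p'\sigma,q'\sigma)$ belongs to round $k+1$ and has $d=\kappa-k-1$.

Thus round $\kappa$ contains a pair with $d=0$, and the procedure returns $\kappa$.
\end{proof}

As an illustration, take the running example of \cite{WBLO}.
It has initial state $0$, secret states $1$ and $4$, and unobservable transitions $0\to1$ and $3\to4$.
A single observable event labels $0\to3$, $1\to2$, $4\to2$ and $2\to2$.
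For joint opacity with type 1 secrets, round $0$ retains $(\{0,1\},\{0\})$, $(\{2,3,4\},\{2,3\})$ and $(\{2\},\{2\})$.
Round $1$ retains only $(\{2,3,4\},\{3\})$, and round $2$ meets $(\{2\},\emptyset)$.
So this system is opaque for $K\le1$ and for no larger $K$.

\section{Complexity of verification}\label{sec:complexity}

We store the partition in a union--find structure.
By Tarjan's analysis \cite{Tar75}, $t\ge V$ operations on $V$ elements take time $O(t\,\alpha(t,V))$, where $\alpha$ is the inverse Ackermann function.
This function is bounded when $t\ge V\log^*V$.
After padding with extra queries, any $t$ operations therefore take time $O(t+V\log^*V)$.

\begin{theorem}\label{thm:main}
For each of the four notions of Definition~\ref{def:opacity}, the critical delay of a system can be computed in time
\[
O\bigl(|\A|+(\ell+\log^*n)\,2^n\bigr),
\]
using $O(2^n+\ell2^{n/2})$ words of memory besides the input.
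This decides $K$-step opacity for all $K\in\mathbb N\cup\{\infty\}$.
The comparison automaton has at most $2^n$ nodes in the separate case and at most $2^n+2^r$ in the joint case, and fewer pairs than nodes are retained.
\end{theorem}

\begin{proof}
Correctness is Proposition~\ref{prop:correct}.
The node counts follow from $|\mathcal F|\le2^r$, and every retained pair lowers the number of classes by one.

The sets $T_\sigma(\{x\})$ and $\hT_\sigma(\{x\})$, as well as $E(\epsilon)$ and $\hE(\epsilon)$, are found by graph searches in time $O(|\A|+\ell n^3)$.
Split $X$ into two halves, and tabulate $T_\sigma$ and $\hT_\sigma$ on all subsets of each half.
This takes $O(\ell n2^{n/2})$ time and $O(\ell2^{n/2})$ words.
Since the maps preserve unions, any transition of $\D$ can now be evaluated in constant time.
The cost so far is $O(|\A|+\ell2^n)$.

A search from $E(\epsilon)$ lists all estimates in time $O(\ell2^n)$.
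By \eqref{eq:E}, the seeds are $(E(\epsilon),\hE(\epsilon))$ and the pairs $(T_\sigma(Y),\hT_\sigma(Y))$ with $Y$ an estimate.
We generate them one at a time.
Each retained pair gives rise to $\ell$ further examinations, and only retained pairs are stored.
Altogether there are $O(\ell2^n)$ union--find operations on an array of $2^{n+1}$ elements, which take time $O((\ell+\log^*n)2^n)$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Notion & Reverse comparison \cite{WBLO} & Later work & Theorem~\ref{thm:main}\\ \hline
Separate, type 2 (weak) & $O(n(K+1)3^n)$ & $O(n2^n)$ \cite{BM23} & $2^n$\\ \hline
Separate, type 1 & $O(n(K+1)2^n)$ & -- & $2^n$\\ \hline
Joint, type 2 & $O(n(K+1)3^n)$ & -- & $2^n+2^r$\\ \hline
Joint, type 1 (strong) & $O(n(K+1)2^n)$ & $O(n2^n)$ \cite{BM23,HZL22} & $2^n+2^r$\\ \hline
\end{tabular}
\caption{Upper bounds on the number of verifier states.}
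\label{tab:compare}
\end{table}

\begin{remark}
Table~\ref{tab:compare} compares the sizes of the verifiers.
For fixed $\ell$, the time bound improves on $O((n+m)2^n)$ by a factor between $n/\log^*n$ and $n^2/\log^*n$, depending on $m$.
The estimator of \cite{SH11}, with $O((\ell+1)^K2^n)$ states, remains competitive when both $\ell$ and $K$ are constants.
\fin
\end{remark}

\section{Infinite step opacity}\label{sec:inf}

Every round before the last one uses up a merge, so counting classes bounds the critical delay, as in Moore's classical argument \cite{Moo56}.
In the joint case, round $0$ attaches every estimate to a member of $\mathcal F$.
This removes the secret states from the count.

For the matching examples we use a familiar way of forcing a walk through many subsets.
Similar automata, over smaller alphabets, appear in work on synchronization \cite{dB18} and on mortality \cite{Ryz24}.

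\begin{observation}\label{obs:slow}
Let $Y_0,\dots,Y_t$ be distinct subsets of $Y_0$, listed by nonincreasing size.
For $i<t$ and $y\in Y_0$, put $g_i(y)=Y_{i+1}$ if $y\in Y_i$, and $g_i(y)=Y_0$ otherwise.
Extend $g_i$ to sets by union.
For $k<t$ the set $Y_k$ is nonempty, so $g_i(Y_k)=Y_{i+1}$ if $Y_k\subseteq Y_i$, and $g_i(Y_k)=Y_0$ otherwise.
The inclusion $Y_k\subseteq Y_i$ forces $i\le k$.
Hence the shortest composition of these maps that takes $Y_0$ to $Y_t$ has length exactly $t$.
\fin
\end{observation}

\begin{theorem}\label{thm:inf}
The following hold for both types of secrets.
\begin{enumerate}
\item A system with $r$ nonsecret states is jointly infinite step opaque if and only if it is jointly $(2^r-1)$-step opaque.
\item A system with $n$ states is separately infinite step opaque if and only if it is separately $(2^n-2)$-step opaque.
\end{enumerate}
For every $r\ge1$ and every $n\ge2$, respectively, these values cannot be lowered over nondeterministic systems with unrestricted event sets, even with a single secret state.
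\end{theorem}

The upper bound in part 2 for type 2 secrets is due to Yin and Lafortune \cite{YL17}.

\begin{proof}
For the upper bounds it suffices to consider $1\le\kappa<\infty$.
By Proposition~\ref{prop:correct}, each of the rounds $0,\dots,\kappa-1$ merges two classes of live nodes.
In the separate case there are $2^n-1$ live nodes, so $\kappa\le2^n-2$.

In the joint case, every examined pair consists of an estimate and a node in the copy of $\mathcal F$.
Round $0$ puts each nonempty estimate $E(w)$ in the class of the live node $\hE(w)$.
After that round, all live nodes that can occur in a pair therefore lie in at most $|\mathcal F|-1\le2^r-1$ classes.
Each of the rounds $1,\dots,\kappa-1$ merges two of these classes.
Hence $\kappa-1\le2^r-2$.

In both examples all events are observable, so the two types agree.
All states are initial, and there is one secret state $s$.

For part 1, apply Observation~\ref{obs:slow} to all subsets of an $r$-element set $X_{NS}$, so that $t=2^r-1$ and $Y_t=\emptyset$.
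Take events $\sigma_0,\dots,\sigma_{t-1}$, with $\delta(y,\sigma_i)=g_i(y)$ for $y\in X_{NS}$ and $\delta(s,\sigma_i)=X$.
Then $E(w)=X$ and $\hE(w)=X_{NS}$ for all $w$, and $\hT_{\sigma_i}$ equals $g_i$ on subsets of $X_{NS}$.
By \eqref{eq:kappa}, $\kappa=t$.

For part 2, apply Observation~\ref{obs:slow} to all nonempty subsets of $X$, with $Y_t=\{s\}$ and $t=2^n-2$.
Put $\delta(x,\sigma_i)=\{y\mid x\in g_i(y)\}$.
No $g_i(y)$ is empty, so $E(w)=X$ and $\hE(w)=X\setminus\{s\}$ for all $w$.
The states from which $v=\sigma_{i_1}\cdots\sigma_{i_k}$ can be executed form the nonempty set $g_{i_1}(\cdots g_{i_k}(X)\cdots)$.
Thus $T_v(\hE(w))=\emptyset$ exactly when this set is $\{s\}$, and again $\kappa=t$.
\end{proof}

\section{Comparison with space-bounded computation}\label{sec:space}

We now ask whether $2^n$ can be replaced by $\beta^n$ with $\beta<2$.
Faster algorithms for automata problems are known to imply faster simulations of space-bounded machines; see \cite{OW20} for the intersection problem.
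To preserve the base $\beta$, a reduction must spend only one state for each bit of memory, up to lower-order terms.

\begin{definition}
A \emph{machine} is a nondeterministic Turing machine with three tapes.
Its read-only input is a binary string $z=z_0\cdots z_{L-1}$ that begins with $1^N0$ for some $N\ge1$.
Its \emph{main tape} has exactly $N$ cells, each holding one bit, initially $0$.
Its auxiliary tape has $O(\log L)$ cells.
\end{definition}

A search of the configuration graph decides acceptance in time $2^NL^{O(1)}$.
Throughout this section, hidden constants may depend on the machine.

\subsection{Programs with one-sided tests}

We will store a bit as the presence or absence of one state in an estimate.
An automaton can penalize the presence of a state, but not its absence.
So we first remove the need to test that a cell holds $1$.

\begin{definition}
A \emph{program} is a finite directed multigraph with a start vertex and an accepting vertex.
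It operates on the main tape and on finitely many counters $c_1,c_2,\dots$, initially $0$.
Each edge carries one of the following instructions:
\begin{itemize}
\item for a counter $c$, the updates \ins{inc}~$c$ and \ins{dec}~$c$, or the tests \ins{zero}~$c$ and \ins{nonzero}~$c$;
\item the test \ins{input}~$a$, which passes if $z_{c_1}=a$, where $z_i$ is a blank for $i\ge L$;
\item the head moves \ins{left} and \ins{right}, or the writes \ins{set} and \ins{clear};
\item the test \ins{empty}, which passes if the scanned cell holds $0$.
\end{itemize}
An \emph{execution} is a path from the start vertex along which every test passes.
The program \emph{accepts} if some execution reaches the accepting vertex.
\end{definition}

The missing test is recovered by the counting idea of Immerman \cite{Imm88} and Szelepcs\'enyi \cite{Sze88}.

\begin{proposition}\label{prop:program}
For every machine there is a program that accepts the same inputs.
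In every execution, the counters stay in $\{0,\dots,L\}$, the head stays on the tape, and the main tape is all zero whenever the accepting vertex is reached.
\end{proposition}

\begin{proof}
Finitely many counters bounded by $L$ can maintain $O(\log L)$ bits, by a standard encoding (see \cite{Har72}).
Cut the bits into a constant number of blocks of length at most $\lfloor\log_2L\rfloor$, and store each block as a number.
With spare counters, a bit is read by repeated halving and is changed by adding or subtracting a power of two.
In this way the program keeps $N$, the state of the machine, its auxiliary tape, its head positions, and the number $t$ of ones on the main tape.

To learn the scanned bit, the program visits all $N$ cells and guesses the content of each.
When it guesses $0$, it performs \ins{empty}.
When it guesses $1$, it increases a tally.
It records the guess for the scanned cell, and continues after the sweep only if the tally equals $t$.
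Every cell holding $1$ must be guessed to hold $1$.
So the tally equals $t$ exactly when all guesses are correct, and correct guesses always pass.

The program then returns to the scanned cell, carries out one step of the machine, and updates $t$.
If the machine accepts, the program clears the tape and enters its accepting vertex.
\end{proof}

\subsection{Encoding programs in automata}

Let $\B=(Q,\Delta,f,I)$ be a nondeterministic automaton with $I\ne\emptyset$.
The states in $f(I,w)$ are \emph{occupied} after $w$, and $w$ is a \emph{killing string} if $f(I,w)=\emptyset$.
A \emph{branching set} is a set $f(q,a)$ with at least two elements.
The next statement adapts the usual reduction from universality to opacity \cite{CDM12}.

\begin{proposition}\label{prop:system}
If $\B$ has $b$ distinct branching sets, one can construct in polynomial time a deterministic system with $|Q|+b+2$ states, one secret state, and $\Sigma_o=\Delta$, with the following property.
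For each of the four notions, $\kappa=0$ if $\B$ has a killing string, and $\kappa=\infty$ otherwise.
\end{proposition}

\begin{proof}
For each branching set $Z$, add a state $h_Z$ with an unobservable transition to each member of $Z$.
Whenever $f(q,a)=Z$, replace these transitions by a single $a$-transition from $q$ to $h_Z$.
Add a secret state $s$ with a self-loop for every event of $\Delta$.
Add an initial state with an unobservable transition to each member of $I\cup\{s\}$.
Give the unobservable transitions leaving any one state distinct labels, so that the system is deterministic.

A run with observation $w$ that avoids $s$ exists exactly when $f(I,w)\ne\emptyset$.
All epochs of such a run are nonsecret of both types, so $\kappa=\infty$ if there is no killing string.
A killing string is nonempty and is the observation of exactly one run, whose last epoch is the single state $s$.
In that case $\kappa=0$.
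\end{proof}

In the two constructions below, a state $\bot$ has a self-loop for every letter.
Once it is occupied, no continuation is killing.

\begin{proposition}\label{prop:many}
For every machine there is a polynomial-time construction that maps an input $z$ to an automaton with $N+O(\log L)$ states and at most one branching set.
The automaton has a killing string if and only if the machine accepts $z$.
\end{proposition}

\begin{proof}
Take the program of Proposition~\ref{prop:program}.
A \emph{control value} consists of a vertex, values in $\{0,\dots,L\}$ for the counters, and a head position.
There are $L^{O(1)}$ control values, so we can identify them with distinct strings $\lambda\in\{0,1\}^k$, where $k=O(\log L)$.
The states of the automaton are $y_0,\dots,y_{N-1}$, the pairs $(i,0)$ and $(i,1)$ for $1\le i\le k$, and $g,g',\bot$.
The configuration with control value $\lambda$ and with ones in the set of cells $Y$ is represented by
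\[
\{(i,\lambda_i)\mid 1\le i\le k\}\cup\{y_i\mid i\in Y\}\cup\{g,g'\}.
\]
The initial set represents the initial configuration.

There is a letter for each triple $(\lambda,e,\lambda')$ such that the edge $e$ leads from $\lambda$ to $\lambda'$ on input $z$ when the test \ins{empty} is disregarded.
Let $h$ be the head position in $\lambda$.
This letter acts as follows:
\begin{itemize}
\item $(i,\lambda_i)$ goes to $(i,\lambda'_i)$, and $(i,1-\lambda_i)$ goes to $\bot$;
\item $y_i$ stays in place, except that $y_h$ goes to $\bot$ under \ins{empty} and has no successor under \ins{clear};
\item $g$ goes to $\{g,g'\}$, while $g'$ goes to $y_h$ under \ins{set} and otherwise has no successor.
\end{itemize}
Apply this letter to the representation of a configuration.
If the step is legal in that configuration, the result represents the next configuration.
Otherwise the result contains $\bot$.

For each control value $\lambda$ at the accepting vertex, add a final letter.
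It sends each $(i,1-\lambda_i)$ and $\bot$ to $\bot$, and has no other transitions.
It empties a representation with control value $\lambda$, and produces $\bot$ from any other representation.
So the empty set is reachable exactly when the program accepts.
\end{proof}

Encoding these letters in binary would multiply the number of states.
To avoid this, we keep the tape on a cycle that turns at every step, so that all but one of its states treat all letters alike.
Only the remaining states then need to be copied.
A similar saving is used for partial automata in \cite{BDZ18}.

\begin{proposition}\label{prop:two}
For every machine there is a polynomial-time construction that maps an input $z$ to an automaton over two letters, with $N+O(\sqrt L)$ states and $O(\sqrt L)$ branching sets.
The automaton has a killing string if and only if the machine accepts $z$.
\end{proposition}

\begin{proof}
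We first build an automaton $\B'$ over an alphabet of constant size.

\emph{Registers.}
A register modulo $p(p+1)$ consists of two cycles, with $p$ and $p+1$ states.
It holds the value $v$ when its occupied states are position $v\bmod p$ of the first cycle and position $v\bmod(p+1)$ of the second.
By the Chinese remainder theorem, these positions determine $v$ modulo $p(p+1)$.
A letter adds a constant to $v$ by shifting both cycles.
It asserts $v=0$ by sending all nonzero positions to $\bot$.
To assert $v\ne0$ we offer two letters, each sending position $0$ of one of the cycles to $\bot$.

\emph{States.}
Let $p$ be least with $p(p+1)>L$, and let $p'$ be least with $D=p'(p'+1)\ge N$.
Then $p,p'=O(\sqrt L)$ and $D<N+2p'$.
Take the program of Proposition~\ref{prop:program} and modify it as follows.
Double each \ins{nonzero} edge, and add a loop \ins{idle} at each vertex.
Then replace each edge \ins{input}~$a$ by an edge \ins{load}~$a$ to a new vertex, a loop \ins{turn} there, and an edge \ins{check} to the original target.
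The states of $\B'$ are:
\begin{itemize}
\item $\bot$ and the vertices of the modified program;
\item a register modulo $p(p+1)$ for each counter, and a register $H$ modulo $D$;
\item a \emph{tape cycle} $y_0,\dots,y_{D-1}$, and two \emph{scratch cycles} of length $p+1$.
\end{itemize}
Initially the start vertex is occupied, all registers hold $0$, and nothing else is occupied.

\emph{Letters.}
Each edge from $u$ to $u'$ is a letter, which sends $u$ to $u'$ and every other vertex to $\bot$.
By default it sends $y_i$ to $y_{(i-1)\bmod D}$, subtracts $1$ from $H$, and fixes all other states.
The instruction on the edge changes this default as follows.
\begin{itemize}
\item Counter instructions act on the corresponding register as described above.
\item \ins{right} leaves $H$ unchanged, and \ins{left} subtracts $2$ from it.
\item \ins{empty}, \ins{clear} and \ins{set} assert that $H=0$ before the subtraction.
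In addition, \ins{empty} sends $y_0$ to $\bot$, \ins{clear} gives $y_0$ no successor, and \ins{set} also sends $u$ to $y_{D-1}$.
\item For $i<p$ and $k<p+1$, let $v(i,k)<p(p+1)$ be the number with these two residues.
Under \ins{load}~$a$, position $i$ of the first cycle of $c_1$ also goes to each position $k$ of the first scratch cycle with $z_{v(i,k)}\ne a$.
Position $k$ of the second cycle of $c_1$ also goes to position $k$ of the second scratch cycle.
\item \ins{turn} shifts both scratch cycles by $-1$.
\item \ins{check} sends position $0$ of the first scratch cycle, and every nonzero position of the second, to $\bot$.
The other scratch states have no successor.
\end{itemize}
There is one more letter, \ins{end}.
It sends $\bot$ and every nonaccepting vertex to $\bot$, sends $y_i$ to $y_{i-1}$ for $i\ge1$, and has no other transitions.

\emph{Correctness of $\B'$.}
Suppose that $c_1$ holds $v(i,k)$ and the scratch cycles are empty.
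After \ins{load}~$a$ and $t$ letters \ins{turn}, the letter \ins{check} avoids $\bot$ exactly when $t\equiv k\pmod{p+1}$ and $z_{v(i,k)}=a$.
It leaves the scratch cycles empty.
So these three edges implement \ins{input}~$a$.

Now consider a string of $\tau$ edge letters that avoids $\bot$.
By induction on $\tau$, it traces an execution of the program, possibly with an input test in progress, and the following hold:
\begin{itemize}
\item the current vertex is the only occupied vertex, and the counter registers are correct;
\item the occupied states of the tape cycle are the $y_{(i-\tau)\bmod D}$ for which cell $i$ holds $1$;
\item $H$ holds $(h-\tau)\bmod D$, where $h$ is the head position.
\end{itemize}
Indeed, when $H=0$ the state $y_0$ stands for the scanned cell, so the three tape instructions have their intended effect.
Conversely, every execution is traced by such a string, because \ins{idle} can be repeated until $H=0$.
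The letter \ins{end} avoids $\bot$ only at the accepting vertex.
There the tape is all zero, so the result is the empty set.
Thus $\B'$ has a killing string exactly when the machine accepts.
Also, every nonempty reachable set of $\B'$ contains $\bot$ or a vertex.

\emph{Two letters.}
Let $e_0,\dots,e_{\mu-1}$ be the letters of $\B'$, where $\mu$ is a constant, and let $f'$ be its transition function.
Call $\bot,y_1,\dots,y_{D-1}$ \emph{passive}.
Each of them has a single successor, which is the same for all letters.
The other $O(\sqrt L)$ states are \emph{active}.

The automaton $\B$ has the passive states, and a state $(q,i)$ for each active $q$ and each $i<\mu$.
Put $\iota(q)=q$ for passive $q$ and $\iota(q)=(q,0)$ for active $q$.
The initial set of $\B$ is the image under $\iota$ of that of $\B'$.
The letter $\mathtt a$ fixes the passive states, sends $(q,i)$ to $(q,i+1)$ for $i<\mu-1$, and sends $(q,\mu-1)$ to $\bot$.
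The letter $\mathtt b$ sends a passive $q$ to $\iota(f'(q,e_0))$, and sends $(q,i)$ to $\iota(f'(q,e_i))$.

For $i<\mu$, the string $\mathtt a^i\mathtt b$ takes $\iota(S)$ to $\iota(f'(S,e_i))$.
So a killing string of $\B'$ gives one of $\B$.
Conversely, every state has an $\mathtt a$-successor, so a shortest killing string of $\B$ is a sequence of blocks $\mathtt a^i\mathtt b$.
Inductively, the occupied set before each block is $\iota(S)$, where $S$ is reachable in $\B'$, is nonempty, and does not contain $\bot$.
Hence $S$ contains a vertex, which is active, and $i\ge\mu$ would produce $\bot$.
The blocks therefore spell a killing string of $\B'$.

Finally, $\B$ has $D+O(\sqrt L)=N+O(\sqrt L)$ states, and only the states $(q,i)$ can branch.
\end{proof}

\subsection{Verification with one bit per state}

For deterministic systems the simulation also works in the other direction, because an estimate can be updated in place.

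\begin{proposition}\label{prop:converse}
Fix one of the four notions and $K\in\mathbb N\cup\{\infty\}$.
There is a machine that, given $1^n0$ followed by a deterministic system with $n$ states, accepts if and only if the system is not $K$-step opaque.
\end{proposition}

\begin{proof}
The main tape holds a set $Y\subseteq X$.
Intersecting $Y$ with $X_{NS}$ takes one sweep.
To replace $Y$ by $U(Y)$, go through the unobservable transitions $n$ times, adding the target of each transition whose source is present.
For $U_1$, first intersect with $X_{NS}$, and then use only transitions between nonsecret states.
For $U_2$, use \eqref{eq:U}.

We replace $Y$ by $\delta(Y,\sigma)$ in two stages.
Call a state a \emph{leader} if it has a $\sigma$-successor and is the least state with that successor.
First, delete the members of $Y$ that have no successor, and replace every other member by the leader with the same successor.
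The transition map is injective on leaders.
Extend it to a permutation $\pi$ of $X$ by matching the nonleaders, in increasing order, with the states outside its image.
Values of $\pi$ can be computed in logarithmic space.
Second, apply $\pi$ to the tape one cycle at a time, starting each cycle at its least element and carrying one bit around it.

The machine guesses strings $w$ and $v$ with $|v|\le K$, one event at a time.
It certifies $E(wv)\ne\emptyset$ by guessing a run with observation $wv$, of which it stores only the current state.
Starting from $Y=X_0$, it performs $Y\leftarrow\delta(U(Y),\sigma)$ for each event of $w$, and then $Y\leftarrow U_j(Y)$.
This yields $\hE(w)$.
It then applies $T_v$ in the separate case or $\hT_v$ in the joint case, and accepts if the result is empty.
Proposition~\ref{prop:equiv} gives correctness.
\end{proof}

Combining the two directions gives the following result.

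\begin{theorem}\label{thm:space}
Fix one of the four notions, a value $K\in\mathbb N\cup\{\infty\}$, and a real number $\beta>1$.
The following are equivalent.
\begin{enumerate}
\item[(a)] $K$-step opacity of deterministic systems can be decided in time $\beta^n|\A|^{O(1)}$.
\item[(b)] For every machine, acceptance can be decided in time $\beta^NL^{O(1)}$.
\end{enumerate}
If (a) is assumed only for deterministic systems with two observable events and one secret state, then acceptance can still be decided in time $\beta^{N+O(\sqrt L)}$ for every machine.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:system} and~\ref{prop:many} turn an input of a machine into a deterministic system with $n=N+O(\log L)$ and $|\A|=L^{O(1)}$.
This system fails to be $K$-step opaque exactly when the machine accepts.
Hence (a) implies (b).
For the converse, apply (b) to the machine of Proposition~\ref{prop:converse}, for which $N=n$ and $L=|\A|^{O(1)}$.
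The last claim follows by using Proposition~\ref{prop:two} in place of Proposition~\ref{prop:many}.
\end{proof}

\begin{remark}
Statement (b) mentions neither the notion nor $K$.
So on deterministic systems, all four notions and all fixed values of $K$ admit exactly the same bases $\beta$.
We know of no $\beta<2$ for which (b) holds, but Theorem~\ref{thm:space} is an equivalence and does not prove an unconditional lower bound.
In its last claim, the number of unobservable events is not bounded.
\fin
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Viewing $K$-step opacity as an equivalence removes the product construction from its verification.
One merging procedure handles the four notions of \cite{WBLO} and all values of $K$, at nearly the worst-case cost of building an observer.
Counting its merges gives the exact worst-case value of $K$ at which each notion becomes infinite step opacity.
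For deterministic systems and fixed $K$, any further improvement in the base is equivalent to a faster general simulation of nondeterministic space.

Several questions remain.
Proposition~\ref{prop:converse} uses determinism, and we do not know whether statement (b) would also speed up the verification of nondeterministic systems.
The examples in Theorem~\ref{thm:inf} use many events, and we have not determined the exact values for a fixed event set.
It would also be useful to compare Approach~\ref{app:merge} experimentally with existing methods, possibly combined with the additional pruning of \cite{BP13}.

\end{document}
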